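# Inference for linear dynamics with hidden nodes: a sharp threshold in the observation time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for how long a small subnetwork must be observed before a large hidden bulk can be inferred as accurately as the stationary theory predicts. The model is a linear Langevin dynamics with $N$ hidden nodes, Gaussian couplings of arbitrary symmetry, $M=o(N)$ observed nodes and no prior information on the initial state. Leaving aside the undamped antisymmetric network, we find two explicit critical times on the scale $N/M$, one for the record before the instant of interest and one for the record after it. If either record is too short on this scale, the inference error is exponentially large in $N/M$ for every choice of bounded hidden-to-observed couplings. If both are long enough, and these couplings are well conditioned and independent of the bulk, the error is subexponential. It is then asymptotic to its stationary value for strictly stable networks, and also for unstable ones when $N\to\infty$ is taken before $M/N\to0$. For an unstable network the critical times are finite exactly when the hidden couplings are not symmetric. We also determine the error exponent for every window with length of order $N/M$.

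## 1. Introduction

In a biochemical or neural network only a few nodes can usually be recorded, and the others must be inferred from them. For linear Langevin dynamics with random couplings, Bravi and Sollich [1] estimated the resulting error by the Extended Plefka Expansion and tested it against the Kalman smoother. The thermodynamic limit and its critical behaviour were analysed in [2, 3]. Related questions for kinetic Ising models were treated in [4, 5].

The errors in [1–3] are evaluated in the stationary regime, far from both ends of the observation window. To use them, one has to know how far is far enough. A natural guess is a few posterior relaxation times, which for a strictly stable network means a time of order one. We show that this guess fails when the observed nodes are few. The time needed is proportional to the number of hidden nodes per observed node, with a sharp constant that we compute.

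The closest earlier work concerns the energy needed to control a network, which is dual to the reconstruction error. Pasqualetti, Zampieri and Bullo [6] proved lower bounds that are exponential in the number of nodes per input, and Yan *et al.* [7] supported the same scaling by approximate calculations and simulations. Olshevsky [8] obtained finite-time lower bounds from logarithmic capacity and polynomial approximation. These bounds are one-sided and do not locate a threshold. Random networks were studied numerically in [9], and short-time expansions at fixed size are given in [10]. Critical times of a similar kind appear in the control of transport equations with vanishing viscosity [11].

Our proof borrows several ideas. The reduction of a Gaussian matrix to a chain goes back to Trotter [12], with a block version in [13], and slowly varying recurrences were studied in [14]. We construct estimators by Hörmander's $\bar\partial$ method [15], whose use for sharp density conditions is due to Berndtsson and Ortega-Cerdà [16]. The two main new estimates are Proposition 3, which shows that all solutions of the random chain grow at the same rate, and Lemma 4, which gives a Carleman inequality for non-symmetric couplings.

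Section 2 introduces the model and states the results. Section 3 finds the error exponent, section 4 computes the critical times, and section 5 treats the approach to stationarity. The chain is analysed in Appendix A.

## 2. Hidden nodes on a finite window

Consider $N$ hidden (bulk) variables $x^{\rm b}$ and $M$ observed (subnetwork) variables $x^{\rm s}$, with

$$
\partial_t x^{\rm b}=Kx^{\rm b}+K^{\rm bs}x^{\rm s}+\xi^{\rm b},\qquad
\partial_t x^{\rm s}=K^{\rm ss}x^{\rm s}+Sx^{\rm b}+\xi^{\rm s}. \tag{2.1}
$$

Here $K=J-\lambda$, and $S$ is the matrix called $K^{\rm sb}$ in [1]. The noises are independent and white, and we rescale the variables so that both have unit variance. The couplings are known and $x^{\rm s}$ is recorded on $[-t_-,t_+]$. The aim is to infer $x^{\rm b}(0)$.

We write $L=N/M$. The symbol $\lesssim$ means an inequality up to a constant independent of $N$ and $M$.

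### 2.1. Posterior variance

With a flat prior on the initial state, the posterior over hidden trajectories is Gaussian. Its quadratic action, and its covariance $C$ at time zero, are

$$
Q(y)=\int_{-t_-}^{t_+}\big(|\dot y-Ky|^2+|Sy|^2\big)\,dt,\qquad
v^TCv=\sup_{y\in H^1}\frac{(v^Ty(0))^2}{Q(y)}. \tag{2.2}
$$

The matrices $K^{\rm bs}$ and $K^{\rm ss}$ affect only the mean. The *inference error* is the average single-node variance $\mathcal E=N^{-1}\operatorname{tr}C$, which may be infinite.

Define the $N\times(N+M)$ matrix $G(z)=(z-K^T,\;S^T)$, and write $G^+=G^*(GG^*)^{-1}$. The choice $t_\pm=\infty$ gives the stationary covariance of [1],

$$
C_\infty=\frac1{2\pi}\int\big(G(i\omega)G(i\omega)^*\big)^{-1}d\omega,\qquad
\mathcal E_\infty=N^{-1}\operatorname{tr}C_\infty. \tag{2.3}
$$

Enlarging the window or $S^TS$ decreases $C$. If $K$ and $S$ have bounded norm, the trial path $y=(1-|t|)_+v$ shows that $C\ge C_\infty\gtrsim1$.

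By the Riesz representation theorem, $v^TCv$ is the least value of $\|f\|_{L^2}^2$ over functions $f=(a,b)$ on the window such that

$$
v^Ty(0)=\int\big(a^T(\dot y-Ky)+b^TSy\big)\,dt\qquad\text{for all }y. \tag{2.4}
$$

We call such an $f$ a *decoder* for $v$. Testing with $y=e^{zt}y_0$ gives

$$
G(z)F(z)=v,\qquad F(z)=\int e^{zt}f(t)\,dt. \tag{2.5}
$$

On a finite window, exponentials span a dense subspace of $H^1$, so (2.4) and (2.5) are equivalent.

### 2.2. Gaussian couplings

We measure time in units of the inverse coupling strength. The matrix $J$ is real, centred and Gaussian, with

$$
\langle J_{ij}J_{kl}\rangle=\frac{\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk}}{N},\qquad -1\le\eta\le1. \tag{2.6}
$$

This is the Girko ensemble of [1], with the diagonal chosen to make it orthogonally invariant.

Let $E=\{w+\eta\bar w:|w|\le1\}$, and let $\mu$ be the law of $w+\eta\bar w-\lambda$ for $w$ uniform on the unit disc. The eigenvalue distribution of $K$ converges to $\mu$, by the elliptic law [17] for $|\eta|<1$ and by Wigner's law for $\eta=\pm1$. Also $\|J\|\le3$ with high probability, meaning with probability tending to one. A disc of radius $r$ has $\mu$-mass $\lesssim r$, so the potential

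$$
V(z)=\int\log|z-w|\,d\mu(w)
$$

is continuous, as is the potential of any restriction of $\mu$.

Fix $\Lambda\ge1$. We call $S$ *generic* if it is independent of $J$ and, with high probability, its $M$ singular values lie in $[1/\Lambda,\Lambda]$. For suitable $\Lambda$ and large $L$, this includes the Gaussian couplings of [1] and the noisy measurement of any $M$ prescribed hidden nodes.

### 2.3. Results

Throughout, $\lambda\ge0$ and $\eta\in[-1,1]$ are fixed, with $(\lambda,\eta)\ne(0,-1)$. We let $N\to\infty$ with

$$
1\le M=o(N),\qquad t_\pm/L\to\tau_\pm\in[0,\infty].
$$

The critical times are defined as follows. For a stable or marginal bulk, $\lambda\ge1+\eta$, put $\tau_+^*=0$ and let $\tau_-^*$ be the smallest positive zero of

$$
k(\tau)=\Phi\Big(\lambda-\frac{1+\eta}{2}\tau\Big)-\lambda\tau+\frac{1+\eta}{2}\tau^2,\qquad
\Phi(x)=\operatorname{arsinh}x+x\big(\sqrt{1+x^2}-x\big). \tag{2.7}
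$$

For an unstable bulk, $\lambda<1+\eta$, put

$$
\tau_\pm^*=\frac4\pi\int_0^1\frac{\sqrt{(1-\eta)^2+(4\eta-\lambda^2)s^2}}{(1-\eta)^2+4\eta s^2}\,ds\;\mp\;\frac{\lambda}{1+\eta}. \tag{2.8}
$$

The integral is infinite when $\eta=1$.

**Theorem 1 (critical observation times).**

**(a)** *If $\tau_-<\tau_-^*$ or $\tau_+<\tau_+^*$, there is $c>0$ such that, with high probability, $\mathcal E\ge e^{cL}$ for every $S$ with $\|S\|\le\Lambda$. This includes couplings chosen with knowledge of $J$.*

*In the remaining parts, let $S$ be generic and suppose that $\tau_->\tau_-^*$ and $\tau_+>\tau_+^*$.*

**(b)** *With high probability, $\|C\|=e^{o(L)}$.*

**(c)** *If $\lambda>1+\eta$, there is $c>0$ such that, with high probability,*
$$C_\infty\le C\le(1+e^{-cL})\,C_\infty .$$

**(d)** *Let $|\eta|<1$ and $\lambda\le1+\eta$. Take $M=\lfloor\alpha N\rfloor$ and $t_\pm=\tau_\pm L$, and let first $N\to\infty$ and then $\alpha\to0$. In this limit $C\lesssim C_\infty$ with high probability. If $\lambda<1+\eta$, then moreover $\mathcal E/\mathcal E_\infty\to1$ in probability.*

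For generic $S$, Proposition 3(a) below gives $\mathcal E_\infty=e^{o(L)}$. In case (a) the stationary theory therefore underestimates the error by an exponential factor. To find this factor, define for finite $\tau_\pm$

$$
h(z)=\tau_-\max(-\operatorname{Re}z,0)+\tau_+\max(\operatorname{Re}z,0),
$$

$$
\kappa=\inf\big\{c:\ \text{there is }\psi\text{ with }0\le\psi\le c+h\text{ and }\psi-V\text{ subharmonic on }\mathbb C\big\}. \tag{2.9}
$$

**Theorem 2 (error exponent).** *Let $\tau_\pm$ be finite and not both zero. Then $\kappa<\infty$, and for generic $S$*

$$
\frac{\log\mathcal E}{2L}\to\kappa,\qquad \frac{\log\|C\|}{2L}\to\kappa\qquad\text{in probability}.
$$

*The first limit is unchanged if $\mathcal E$ is replaced by its infimum over all $S$ with $\|S\|\le\Lambda$.*

In (2.9), $\Delta V/2\pi$ is the density of hidden modes. The measure $\Delta h/2\pi$ has density $(\tau_-+\tau_+)/2\pi$ on the frequency axis, which is the Nyquist density of the record. The problem thus balances modes against samples, in the manner of the constrained equilibrium problems of Rakhmanov [18].

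## 3. The error exponent

Call $M$ *regular* if $M\le N^{2/3}$ or if the fractional part of $N/M$ lies in $[1/4,3/4]$. For $M>N^{2/3}$, changing $M$ by one changes $N/M$ by $o(1)$. Hence every $M=o(N)$ lies between two regular values whose ratio tends to one. Deleting rows of $S$, or appending orthonormal rows orthogonal to the existing ones, keeps $S$ generic. By monotonicity we may therefore assume that $M$ is regular when proving the upper bound in Theorem 2, and parts (a) and (b) of the next result.

**Proposition 3.** *Let $S$ be generic. With high probability the following hold, uniformly for $z$ in compact sets.*

**(a)** $\|G^+(z)\|\le e^{o(L)}$.

**(b)** $(2N)^{-1}\log\det G(z)G(z)^*=V(z)+o(1)$.

**(c)** *If $M$ is regular, there is a polynomial matrix $P(z)$ of degree at most $L+1$ whose $M$ columns form a basis of $\ker G(z)$ for every $z$. All its singular values equal $e^{L(V(z)+o(1))}$.*

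The proof is in Appendix A. The rest of this section is deterministic. We work along any sequence of matrices for which Proposition 3, the bound $\|J\|\le3$ and the convergence of the eigenvalues hold.

### 3.1. Upper bound

We first check that $\kappa$ is finite. Put $\theta=\tau_-+\tau_+$ and $\varphi_0(z)=\log|(e^{\tau_+z}-e^{-\tau_-z})/z|$. The function

$$
\max\{\varphi_0(z),\varphi_0(z+i\pi/\theta)\}=h(z)-\log(1+|z|)+O(1)
$$

is subharmonic. Adding $V$ and a constant gives a function admissible in (2.9).

Now fix $c>\kappa$. Take a convex combination of a nearly optimal function with one that is admissible for $h/2$. This gives $\varepsilon>0$ and $\psi$ such that

$$
0\le\psi\le c+(1-\varepsilon)h,\qquad \varphi=\psi-V\ \text{is subharmonic}.
$$

With a fixed smooth cutoff, interpolate between $G^+$ on a large disc and $((z-K^T)^{-1};0)$ outside it. The result $F_0$ satisfies $GF_0=I$, and Proposition 3(a) gives $\|F_0\|+\|\bar\partial F_0\|\le e^{o(L)}$. Since $G\,\bar\partial F_0=0$, we can write $\bar\partial F_0=P\,\Xi$. Here $\Xi$ is supported in a fixed disc, and $\|\Xi\|\le e^{-LV+o(L)}$ by Proposition 3(c).

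Hörmander's theorem [19, Theorem 4.4.2] states that, for subharmonic $\phi$, the equation $\bar\partial u=g$ has a solution with

$$
\int|u|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}
$$

whenever the right side is finite. Apply it componentwise with $\phi=2L\varphi$ and $g=\Xi v$, where $|v|=1$. Because $\psi\ge0$, the right side is at most $e^{o(L)}$. The function $F=F_0v-Pu$ is then entire, and $GF=v$.

The degree bound and the maximum principle outside a large disc give $\|P(z)\|\le(1+|z|)e^{LV(z)+o(L)}$ on all of $\mathbb C$. Consequently

$$
\int|F|^2e^{-2L(c+(1-\varepsilon)h)}(1+|z|)^{-6}\le e^{o(L)}.
$$

The mean value inequality on discs of radius $1/L$ yields

$$
|F(z)|\le(1+|z|)^3\,e^{L(c+(1-\varepsilon)h(z))+o(L)}. \tag{3.1}
$$

It remains to remove the polynomial factor. Suppose $\tau_+>0$; otherwise reverse the sign of $\beta$ below. Let $m(z)=((e^{\beta z}-1)/\beta z)^4$, with $\beta>0$ fixed and so small that $\|m(K^T)-I\|\le1/2$. The entire function

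$$
F_1(z)=m(z)F(z)-\big((z-K^T)^{-1}(m(z)-m(K^T))v;\ 0\big)
$$

satisfies $GF_1=m(K^T)v$. For large $N$, (3.1) gives

$$
|F_1(z)|\le(1+|z|)^{-1}e^{Lc+o(L)}\max_{-t_-\le t\le t_+}|e^{zt}|.
$$

By the Paley–Wiener theorem, $F_1$ is the transform of a decoder for $m(K^T)v$ with norm at most $e^{Lc+o(L)}$. Since $m(K^T)$ has a bounded inverse, $\mathcal E\le\|C\|\le e^{2Lc+o(L)}$.

### 3.2. Lower bound for arbitrary observation couplings

We use the following identity. If $GF=I$, and $\Psi$ has $M$ columns with $G\Psi=0$, then

$$
|\det(F,\Psi)|^2=\det(\Psi^*\Psi)/\det(GG^*). \tag{3.2}
$$

When $\Psi$ has full rank, column operations replace $F$ by $G^+$, whose range is orthogonal to that of $\Psi$. Otherwise both sides vanish.

Let $\|S\|\le\Lambda$, and let $G_0$ be the matrix $G$ for some generic choice of couplings. Since $S$ has rank at most $M$, Proposition 3 gives

$$
|\det(z-K)|^2\le\det GG^*\le\det(G_0G_0^*)\,\big(1+\Lambda^2\|G_0^+\|^2\big)^M=e^{2N(V(z)+o(1))}. \tag{3.3}
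$$

Suppose that $\mathcal E\le e^{2Lc}$ along a subsequence. Necessarily $c\ge0$. The optimal decoders of the coordinate vectors form an entire matrix $F(z)$ with $GF=I$, and by Cauchy–Schwarz

$$
\|F(z)\|_{\rm HS}^2\le M e^{2L(c+h(z)+o(1))} \tag{3.4}
$$

locally uniformly. Fix $z_1$, and let the columns of $\Psi_1$ be an orthonormal basis of $\ker G(z_1)$. Define

$$
\Psi(z)=(I-F(z)G(z))\Psi_1,\qquad \varphi_N=N^{-1}\log|\det(F,\Psi)|.
$$

The function $\varphi_N$ is subharmonic, and $\Psi(z_1)=\Psi_1$. The arithmetic–geometric mean inequality gives $\det\Psi^*\Psi\le(\|\Psi\|_{\rm HS}^2/M)^M$. With (3.2)–(3.4) we obtain

$$
\varphi_N(z)\le c+h(z)-N^{-1}\log|\det(z-K)|+o(1),\qquad \varphi_N(z_1)\ge-V(z_1)-o(1).
$$

Convergence of the eigenvalues implies $N^{-1}\log|\det(z-K)|\to V$ in $L^1_{\rm loc}$. By the mean value inequality, the $\varphi_N$ are locally uniformly bounded above. Such a sequence of subharmonic functions either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $\varphi\ge\limsup\varphi_N$ [20, Theorem 4.1.9]. The bound at $z_1$ excludes the first case, so

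$$
\varphi\le c+h-V,\qquad \varphi(z_1)\ge-V(z_1). \tag{3.5}
$$

Take the supremum of these functions over $z_1$, regularize it to be upper semicontinuous, and add $V$. The result is admissible in (2.9). Hence $c\ge\kappa$, which completes the proof of Theorem 2. ∎

For $\operatorname{Re}z>0$ we have $\int_{-\infty}^{t_+}|e^{zt}|^2dt=e^{2t_+\operatorname{Re}z}/(2\operatorname{Re}z)$. Thus, if only $\tau_+$ is known to be finite, (3.4) and (3.5) still hold on the open right half-plane, whatever the value of $t_-\in[0,\infty]$. The same is true on the left half-plane with the roles exchanged.

## 4. Critical times

Let $U$ be the Green potential of $\mu$ in the two half-planes,

$$
U(z)=\int_{\operatorname{Re}w\,\operatorname{Re}z>0}\log\Big|\frac{z+\bar w}{z-w}\Big|\,d\mu(w).
$$

It is continuous and non-negative, and it vanishes on the imaginary axis and at infinity. We show below that

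$$
\tau_\pm^*=\sup_{\pm\operatorname{Re}z>0}\frac{U(z)}{|\operatorname{Re}z|}. \tag{4.1}
$$

*Proof of Theorem 1(a) and (b), given (4.1).* Let $\varphi$ satisfy (3.5) on a half-plane. There $\varphi+V+U-c-h$ is subharmonic and at most $U$, so it is non-positive by the maximum principle. Evaluating at $z_1$ gives $c\ge U(z_1)-h(z_1)$. Under the hypothesis of (a), this is positive for some $z_1$, which proves (a).

For (b), monotonicity lets us take $\tau_\pm$ finite. Then $\psi=h-U$ is non-negative, vanishes on the imaginary axis and is subharmonic off it. It is therefore subharmonic everywhere. Its Laplacian equals $2\pi\mu$ off the axis, and $\mu$ gives the axis no mass because $(\lambda,\eta)\ne(0,-1)$. Hence $\psi-V$ is subharmonic, so $\kappa=0$ and Theorem 2 applies. ∎

To prove (4.1), note that $\mu$ is symmetric and unimodal on each vertical line. The Green kernel has the same property as a function of $\operatorname{Im}(z-w)$. Therefore $U(x+iy)\le U(x)$, and it suffices to consider real $z$.

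Write $V(z)=V_0(z+\lambda)$, so that $V_0$ is even. Carrying out the integral in (A.5) gives

$$
V_0((1+\eta)p)=\frac{(1+\eta)p^2-1}{2}\quad(-1\le p\le1),\qquad
V_0\Big(\rho+\frac\eta\rho\Big)=\log\rho+\frac{\eta}{2\rho^2}\quad(\rho\ge1). \tag{4.2}
$$

In the second range $V_0'=1/\rho$. This derivative is decreasing and convex, since it is the inverse of the decreasing convex function $q\mapsto1/q+\eta q$ on $(0,1]$.

### 4.1. Stable and marginal bulk

If $\lambda\ge1+\eta$, then $U=0$ on the right and $U(z)=V(-\bar z)-V(z)$ on the left. By the maximum principle, it suffices to test the inequality $U\le\tau|\operatorname{Re}z|$ on the support of $\mu$. At $z=-\lambda-(1+\eta)p$, with $-1\le p\le1$, the difference of the two sides is

$$
f_\tau(p)=V_0(2\lambda+(1+\eta)p)-V_0((1+\eta)p)-\tau(\lambda+(1+\eta)p).
$$

This is concave in $p$. Define $\rho(p)\ge1$ by $\rho+\eta/\rho=2\lambda+(1+\eta)p$. Then $f_\tau$ is stationary where $\tau=1/\rho(p)-p$. This equation has a solution in $[-1,1]$ for $0\le\tau\le\tau_1:=1+1/\rho(-1)$.

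At that solution, $\rho-1/\rho=2\lambda-(1+\eta)\tau$. Substitution in (4.2) gives

$$
\max_pf_\tau(p)=\log\rho+\tfrac12(1-\rho^{-2})-\lambda\tau+\tfrac12(1+\eta)\tau^2=k(\tau).
$$

On $[0,\tau_1]$ this maximum is non-increasing, and $k(0)>0$. The trapezoid inequality for the convex function $V_0'$ on $[1+\eta,2\lambda-1-\eta]$ gives $k(\tau_1)=f_{\tau_1}(-1)\le0$. The supremum in (4.1) is thus the first zero of $k$.

### 4.2. Unstable bulk

Let $\lambda<1+\eta$ and $\eta<1$. Since $\lambda\ge0$, the part of the ellipse $E-\lambda$ in the right half-plane is a union of horizontal segments $[0,X(y)]+iy$. Integrating along them gives, for $x>0$,

$$
U'(x)=\frac1{\pi(1-\eta^2)}\int\log\Big|1-\frac{X(y)^2}{(x+iy)^2}\Big|\,dy.
$$

The integrand is largest at $x=0$. The right-hand supremum in (4.1) is therefore $U'(0+)=2\int_{\operatorname{Re}w>0}\operatorname{Re}(1/w)\,d\mu$.

On the left we use $U(-x)=U(x)+V(x)-V(-x)$. By (4.2), the derivative of the last two terms is

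$$
V_0'(x+\lambda)-V_0'(x-\lambda)\le\frac{2\lambda}{1+\eta},
$$

with equality at $x=0$. So the left-hand supremum is also reached as $x\to0$. The two suprema have difference $2\lambda/(1+\eta)$ and sum $2\int|\operatorname{Re}(1/w)|\,d\mu$.

We evaluate the sum in polar coordinates. The chord of the ellipse through the origin at angle $\arcsin s$ has length $2(1-\eta^2)$ times the integrand of (2.8). The sum is therefore twice the first term of (2.8), as required.

For $\eta=1$ and $\lambda<2$, the semicircle has positive density at the origin. Fatou's lemma gives $U(x)/|x|\to\infty$ as $x\to0$ from either side. This completes the proof of (4.1).

### 4.3. Variation with $\lambda$ and $\eta$

For the parameters $\lambda=2.5$ and $\eta=0.5$ used in [1], equation (2.7) gives $\tau_-^*\approx1.03$. At the edge of stability, $\tau_-^*=2$ for every $\eta>-1$. Beyond the edge, a record of the future becomes necessary as well. For example,

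$$
\tau_\pm^*=\frac2\pi\Big(\sqrt{1-\lambda^2}+\frac{\arcsin\lambda}{\lambda}\Big)\mp\lambda\quad(\eta=0),\qquad
\tau_\pm^*=\frac4\pi\,\frac{\operatorname{artanh}\sqrt\eta}{\sqrt\eta}\quad(\lambda=0).
$$

The second expression diverges logarithmically as the couplings become symmetric. For a symmetric unstable bulk, no window of order $L$ is long enough.

## 5. The stationary regime

We now prove Theorem 1(c) and (d). Choose finite $\tau_\pm'>\tau_\pm^*$ and $\varepsilon>0$ with $\tau_\pm'+4\varepsilon<\tau_\pm$. Applying part (b) to translates of the shorter window gives

$$
|y(t)|^2\le e^{o(L)}Q(y)\qquad\text{for }|t|\le3\varepsilon L. \tag{5.1}
$$

Let $(a_v,b_v)$ be the stationary decoder, whose transform on the imaginary axis is $G^+v$. Its squared norm is $v^TC_\infty v$. Denote by $T_v$ the $L^2$ norm of $a_v$ on $|t|>\varepsilon L/2$.

Apply (2.4) for this decoder to $\chi y$, where the cutoff $\chi$ equals one on $|t|\le\varepsilon L/2$ and falls linearly to zero at $|t|=\varepsilon L$. This yields

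$$
|v^Ty(0)|\le\sqrt{v^TC_\infty v\;Q(y)}+\frac{2T_v}{\varepsilon L}\,\|y\|_{L^2(|t|<\varepsilon L)}. \tag{5.2}
$$

### 5.1. Stable bulk

O'Rourke and Renfrew [21, Theorem 2.10] show that, with high probability, $\|(J-\zeta)^{-1}\|\lesssim1$ uniformly outside any fixed neighbourhood of $E$. If $\lambda>1+\eta$, it follows that $GG^*(i\omega)\gtrsim1+\omega^2$.

On the imaginary axis, $G^+(z)=G(-z)^T[G(z)G(-z)^T]^{-1}$. By a Neumann series, this expression extends analytically to a strip of fixed width, with norm $\lesssim(1+|z|)^{-1}$. Hence $T_v\le e^{-c'L}|v|$ for some $c'>0$ and large $N$. Part (c) follows from (5.1), (5.2) and $C_\infty\gtrsim1$. ∎

### 5.2. A Carleman inequality

When the spectrum meets the imaginary axis, the factor $e^{o(L)}$ in (5.1) is too crude. The following lemma lets us improve it.

**Lemma 4.** *Let $|\eta|<1$ and $c_0=(1-\eta^2)/200$. Fix $\alpha\in(0,1)$ and a $d\times d$ matrix $A$ with $AA^*-A^*A\le c_0\alpha$. Let $\Pi$ be a real orthogonal projection of rank $\lfloor\alpha N\rfloor$, independent of $J$. With high probability, for all $w\in\mathbb C^N\otimes\mathbb C^d$,*

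$$
\|(J\otimes I-I\otimes A)w\|^2+\|(\Pi\otimes I)w\|^2\ge c_0^2\alpha^2\|w\|^2 .
$$

*Proof.* By orthogonal invariance, we may take $\Pi$ to project on the top eigenvectors of an independent GOE matrix $X$. Choose a continuous $f$ with $0\le f\le1$, supported on a right half-line of semicircle mass less than $\alpha$, such that $f^2$ has semicircle mean at least $\alpha/2$. Then $f(X)^2\le\Pi$ with high probability.

Independent real symmetric and antisymmetric Gaussian matrices, the latter multiplied by $i$, converge strongly to free semicircular variables. This means that the norm of every polynomial converges [22, 23], also with fixed matrix coefficients [24]. We realize the limit using free creation operators $l_1,l_2,l_3$, which satisfy $l_i^*l_j=\delta_{ij}$:

$$
Y=\sqrt{1-\eta^2}\,l_2,\qquad l=\eta l_1+Y,\qquad \mathsf J=l_1+l^*,\qquad \mathsf X=l_3+l_3^*.
$$

Direct multiplication gives

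$$
[\mathsf J,\mathsf J^*]=[l_1,l]+[l_1,l]^*+l_1l_1^*-ll^*,\qquad
[\mathsf J,Y]=[l_1,l]+1-\eta^2-Yl^*.
$$

With $\mathsf D=\mathsf J-A$, these combine to

$$
(1-\eta^2)(1-l_1l_1^*-l_2l_2^*)+(\mathsf D-Y^*)(\mathsf D^*-Y)
=\mathsf D^*\mathsf D-Y\mathsf D-\mathsf D^*Y^*+[A,A^*]. \tag{5.3}
$$

The left side is at least $(1-\eta^2)l_3l_3^*$. If $\|w\|=1$ and $\|\mathsf Dw\|\le2c_0\alpha$, we deduce that $\|l_3^*w\|^2\le6c_0\alpha/(1-\eta^2)=0.03\,\alpha$.

The spectral measure of $\mathsf X$ at any unit vector in $\ker l_3^*$ is the semicircle. Splitting $w$ along this kernel and its complement gives

$$
\|f(\mathsf X)w\|\ge\sqrt{\alpha/2}-2\|l_3^*w\|\ge\sqrt\alpha/3\ge2c_0\alpha.
$$

Thus $\mathsf D^*\mathsf D+f(\mathsf X)^2\ge4c_0^2\alpha^2$. Strong convergence, with polynomial approximation of $f$, gives the lemma. ∎

By a diagonal argument, it suffices to prove (d) along sequences where $\alpha\to0$ so slowly that the fixed-$\alpha$ statements used below hold with high probability. Here $\alpha L\to1$.

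We take $\Pi$ to project on the row space of $S$ and draw two consequences. First, choosing scalar $A$ in a fine finite net gives

$$
G(z)G(z)^*\gtrsim\alpha^2\qquad\text{for all }z, \tag{5.4}
$$

since the bound is trivial for large $z$. Second, with $\gamma=c_0\alpha/2$, every compactly supported $y\in H^1$ satisfies

$$
\alpha^2\int e^{-\gamma t^2}|y|^2\,dt\lesssim\int e^{-\gamma t^2}\big(|\dot y-Ky|^2+|Sy|^2\big)\,dt. \tag{5.5}
$$

To prove (5.5), put $w=e^{-\gamma t^2/2}y$. Then $\partial_t-K$ becomes $A-J$, where $A=\lambda+\sqrt{2\gamma}\,\mathsf a$ and $\mathsf a$ is the lowering operator on Hermite functions. Take a partition $\chi_1^2+\chi_2^2=1$ in the Hermite index, changing smoothly between $n_0$ and $2n_0$.

The indices up to $2n_0$ span an invariant subspace, on which the restriction of $A$ satisfies $[A,A^*]\le2\gamma$. Lemma 4 therefore applies to $\chi_1w$. For $\chi_2w$ the inequality follows from $\|\mathsf a\chi_2w\|\ge\sqrt{n_0}\,\|\chi_2w\|$. The commutators $[\mathsf a,\chi_i]$ have norm $O(n_0^{-1/2})$. Choosing $n_0$ large in terms of $\alpha$ proves (5.5).

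Now multiply a path $y$ on the window by a cutoff that equals one on $|t|\le2\varepsilon L$ and vanishes for $|t|\ge3\varepsilon L$. Apply (5.5) with the weight centred at $t_0$, and integrate over $|t_0|\le\varepsilon L$. By (5.1), the derivative of the cutoff contributes at most $e^{-\gamma\varepsilon^2L^2+o(L)}Q(y)$. This is negligible because $\gamma$ is of order $1/L$. Hence

$$
\|y\|_{L^2(|t|<\varepsilon L)}\lesssim L\sqrt{Q(y)},
$$

and (5.2) becomes

$$
\sqrt{v^TCv}\le\sqrt{v^TC_\infty v}+O(T_v). \tag{5.6}
$$

Since $T_v^2\le v^TC_\infty v$, this proves $C\lesssim C_\infty$.

### 5.3. Unstable bulk

Let $\lambda<1+\eta$. By (5.6) and Minkowski's inequality, it remains to show

$$
\sum_vT_v^2=o(NL),\qquad \operatorname{tr}C_\infty\gtrsim NL, \tag{5.7}
$$

where $v$ runs over an orthonormal basis. Put $D=z-K^T$ and $W=S^TS$, and define

$$
R=(DD^*+W)^{-1},\qquad \tilde R=(DD^*+W+\alpha^2)^{-1},
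$$

$$
\Gamma=I-D^*\tilde RD=\big(I+D^*(W+\alpha^2)^{-1}D\big)^{-1},\qquad
\Theta=\operatorname{tr}\tilde R\,\Gamma=\partial\bar\partial\log\det\tilde R^{-1}.
$$

The transform of $a_v$ is $D^*Rv$. On the imaginary axis,

$$
i\,\partial_\omega(D^*R)=(I-D^*RD)R+(D^*R)^2.
$$

By (5.4), $R\lesssim\tilde R\le\alpha^{-2}$. We also have $0\le I-D^*RD\le\Gamma\le I$ and $RDD^*R\le R$, while

$$
D^*R^2D\lesssim\alpha^{-2}D^*(R-\tilde R)D\le\alpha^{-2}\Gamma.
$$

Both terms in the derivative therefore have squared Hilbert–Schmidt norm $\lesssim\alpha^{-2}\Theta$. Since $T_v^2\lesssim L^{-2}\int t^2|a_v|^2dt$, Plancherel's theorem gives

$$
\sum_vT_v^2\lesssim\int\Theta(i\omega)\,d\omega. \tag{5.8}
$$

Frequencies $|\omega|>\lambda+4$ contribute $O(N)$. For the others, observe that moving $z$ by at most $\alpha$ changes the quadratic forms $\tilde R^{-1}$ and $\Gamma^{-1}$ by at most a factor of three. So the remaining part of (5.8) is $\lesssim L$ times the area integral of $\Theta$ over the rectangle $|\operatorname{Re}z|\le\alpha$, $|\operatorname{Im}z|\le\lambda+4$.

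We claim that this area integral is $o(N)$. Apply (5.4) with a projection of rank $\lfloor\sqrt\alpha N\rfloor$ in place of $W$. It shows that all but $\sqrt\alpha N$ eigenvalues of $DD^*$ are $\gtrsim\alpha$. Together with $R\lesssim\alpha^{-2}$, this gives $\log\det(I+\alpha^2R)=o(N)$. Proposition 3(b) then implies $(2N)^{-1}\log\det\tilde R^{-1}\to V$ locally uniformly. Hence the positive measures with density $\Theta/\pi N$ converge vaguely to $\mu$, which gives the imaginary axis no mass. This proves the claim and the first half of (5.7).

For the second half, fix $s>0$. The quantity $sN^{-1}\operatorname{tr}(DD^*+s^2)^{-1}$ at $z=i\omega$ converges to the positive solution $\nu$ of the Dyson equation of the elliptic ensemble (see [25]),

$$
\nu^2+\frac{\lambda^2}{(u+\eta)^2}+\frac{\omega^2}{(u-\eta)^2}=\frac1u,\qquad u=1+\frac s\nu .
$$

The convergence is locally uniform in $\omega$, by equicontinuity. Since $u/(u\pm\eta)^2$ decreases for $u\ge1$,

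$$
\nu(\nu+s)\ge1-\frac{\lambda^2}{(1+\eta)^2}-\frac{\omega^2}{(1-\eta)^2}.
$$

Thus $\nu\ge\nu_0>0$ for small $s$ and for $\omega$ in a fixed interval around zero. As $W$ has rank $M$,

$$
\operatorname{tr}R\ge\operatorname{tr}(DD^*+s^2)^{-1}-M/s^2 .
$$

The choice $s=2\alpha/\nu_0$ gives $\operatorname{tr}R\gtrsim NL$ on that interval. By (2.3) this proves (5.7) and completes the proof of Theorem 1. ∎

## 6. Conclusion

For a Gaussian network with few observed nodes, we have located the window lengths at which the inference error stops being exponentially large. They are given by (2.7) and (2.8), and no bounded design of the observation couplings shortens them. Under the conditions of Theorem 1(c) and (d), the same lengths mark the onset of the stationary regime studied in [1–3].

The role of the prior differs between the two phases. In a strictly stable network a prior of bounded variance keeps the error bounded, so $\tau_-^*$ describes what the data determine on their own. In an unstable network one may take $t_-=\infty$, where no prior enters. Then $\tau_+^*N/M$ is the least delay with which a steady-state smoother can reach a subexponential error.

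Several questions remain open. For an unstable bulk we proved $\mathcal E/\mathcal E_\infty\to1$ only when $N\to\infty$ is taken first. At marginal stability, in the same limit and for $|\eta|<1$, we proved only that the ratio is bounded. For a symmetric unstable bulk the required time exceeds every multiple of $N/M$, but we have not found its order. Our reduction to a chain uses orthogonal invariance, so sparse graphs and nonlinear drifts need further arguments.

## Appendix A. The random chain

This appendix proves Proposition 3 for regular $M$.

### A.1. Block Hessenberg form

Write $N=r+n_*M$ with $1\le r\le M$, and put $s_n=(r+nM)/N$. We split $\mathbb R^N$ into blocks $0,\dots,n_*$. Block $0$ has dimension $r$, the others have dimension $M$, and block $n_*$ is the row space of $S$. Relative to this last block,

$$
J^T=\begin{pmatrix}J'&X\\ \eta X^T+\sqrt{1-\eta^2}\,X'&J''\end{pmatrix}.
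$$

The four matrices are independent. The entries of $J'$ and $J''$ obey (2.6), while $X$ and $X'$ have independent entries of variance $1/N$.

Rotate the complement of the last block, as a function of $X$, so that $X$ becomes $(0;(X^TX)^{1/2})$. This preserves the laws and the independence of the other matrices. Repeat on $J'$ until dimension $r$ remains. Then $J^T$ takes the form

$$
H=B+\eta B^T+Z. \tag{A.1}
$$

The matrix $Z$ is block lower triangular with Gaussian blocks. The only non-zero blocks of $B$ are $B_n$, at positions $(n,n+1)$. For $n\ge1$, $B_n=(X_n^TX_n)^{1/2}$ with $X_n$ Gaussian of size $Ns_n\times M$. The block $B_0$ is Gaussian of size $r\times M$. We set $B_{n_*}=I$.

The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$ [26]. Take $x=3\sqrt{\log N}$, and let $\delta=o(1)$ be a large constant times $\sqrt{(M+\log N)/N}$. A union bound gives, with high probability,

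$$
\|Z_{nm}\|\le\delta,\qquad\|B_0\|\le\delta,\qquad\|B_n-\sqrt{s_n}\,I\|\le\delta\quad(n\ge1). \tag{A.2}
$$

The same estimate and the regularity of $M$ give

$$
\|B_n^+\|\lesssim\sqrt{L/(n+1)}, \tag{A.3}
$$

except possibly when $M\le N^{2/3}$ and $n\le\log^2N$.

For those blocks we use that the inverse of a standard Gaussian $m\times m$ matrix has norm above $x\sqrt m$ with probability at most $2.35/x$ [27]. Applied to square submatrices, this gives $\|B_n^+\|\le N^2$ for all of them, with high probability. The product of these bounds is $e^{O(\log^3N)}=e^{o(L)}$.

The rest of the proof is deterministic. Put $\zeta=z+\lambda$, restricted to a fixed disc. For $F=(a,b)$, write $a=(p_0,\dots,p_{n_*})$ and identify $-S^Tb$ with a vector $p_{n_*+1}\in\mathbb C^M$. This changes norms by a bounded factor. The equation $GF=v$ becomes

$$
B_np_{n+1}=\zeta p_n-\eta B_{n-1}^Tp_{n-1}-\sum_{m\le n}Z_{nm}p_m-v_n,\qquad0\le n\le n_*, \tag{A.4}
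$$

with $p_{-1}=0$. We write $\Sigma_n=\sum_{m\le n}|p_m|$.

Let $\rho(w)$ be a root of largest modulus of $\rho^2-w\rho+\eta=0$, and put $g(w)=\max(0,\log|\rho(w)|)$. The function $g$ is continuous and vanishes exactly on $E$. It is non-decreasing along rays, because its sublevel sets are centred ellipses. By Jensen's formula, $g(w)$ is the mean of $\log|w-e^{i\phi}-\eta e^{-i\phi}|$ over $\phi$. Hence

$$
\int_0^1g(\zeta/\sqrt s)\,ds=V(z)+\tfrac12. \tag{A.5}
$$

### A.2. Upper bound on the growth

We claim that if (A.4) holds with $v_n=0$ for all $n\ge m\ge1$, then, uniformly in $m$ and $\zeta$,

$$
\Sigma_{n_*+1}\le\Sigma_m\exp\Big(L\int_{s_m}^1g(\zeta/\sqrt s)\,ds+o(L)\Big). \tag{A.6}
$$

Fix a small $\varepsilon>0$. Each row gives $\Sigma_{n+1}\le(1+(|\zeta|+3)\|B_n^+\|)\Sigma_n$. By (A.3), the rows with $s_n<\varepsilon$ together cost a factor at most $\exp(O(\varepsilon\log(1/\varepsilon))L+o(L))$.

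For $s_n\ge\varepsilon$, put $w_n=\zeta/\sqrt{s_n}$. Since $\delta\ge1/L$, (A.2) gives

$$
p_{n+1}=w_np_n-\eta p_{n-1}+O(\delta)\Sigma_n,\qquad w_{n+1}-w_n=O(\delta), \tag{A.7}
$$

with constants depending on $\varepsilon$. Fix an integer $k$, and let

$$
y_n=\begin{pmatrix}p_n\\p_{n-1}\end{pmatrix},\qquad A_n=\begin{pmatrix}w_n&-\eta\\1&0\end{pmatrix}.
$$

Iterating (A.7) $k$ times gives

$$
y_{n+k}=A_n^ky_n+O(\delta)\Sigma_n,\qquad\Sigma_{n+k}\le(1+O(\delta))\Sigma_n+O(|y_n|),
$$

with constants that now depend on $k$ too. In $k$ steps, the quantity $|y_n|+\sqrt\delta\,\Sigma_n$ therefore grows by a factor at most $\max(1,\|A_n^k\|)+O(\sqrt\delta)$.

Triangularizing $A_n$ shows that $\|A_n^k\|\le c_\varepsilon k\,e^{kg(w_n)}$. Multiply these factors, approximate the sum by an integral, and use $\delta^{-1}=e^{o(L)}$. Letting $N\to\infty$, then $k\to\infty$, then $\varepsilon\to0$ proves (A.6).

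### A.3. Lower bound on the growth

A vector in $\ker G(z)$ is determined by $u\in\mathbb C^M$, consisting of $p_0$ and the component of $p_1$ in $\ker B_0$. Write it as $P_0(z)u$. By (A.4), $P_0$ is a polynomial of degree at most $n_*+1\le L+1$, and $|u|\le\Sigma_1\le e^{o(L)}|u|$. Thus (A.5) and (A.6) bound its singular values above by $e^{L(V+1/2+o(1))}$.

For the reverse bound, suppose first that $|\zeta|\ge8\sqrt\varepsilon$. Let $n_0$ be the first index with $s_{n_0}\ge\varepsilon$. In the rows before $n_0$, every block of $H$ has norm at most $2\sqrt\varepsilon$ for large $N$. If $\Sigma_n\le2|p_n|$ in such a row, then

$$
2\sqrt\varepsilon\,|p_{n+1}|\ge(|\zeta|-4\sqrt\varepsilon)|p_n|.
$$

This gives $|p_{n+1}|\ge2|p_n|$ and $\Sigma_{n+1}\le2|p_{n+1}|$. By induction, both hold for all $n<n_0$.

Next consider the interval of indices $n\ge n_0$ on which $g(w_n)\ge\varepsilon$. There the two roots are separated, so $\rho_n=\rho(w_n)$ changes by $o(1)$ per step. Put $d_n=p_n-(\eta/\rho_n)p_{n-1}$. Then $|d_{n_0}|\ge\Sigma_{n_0}/4\ge|u|/4$, and (A.7) gives

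$$
d_{n+1}=\rho_nd_n+o(1)\Sigma_n,\qquad|p_n|\le|d_n|+e^{-\varepsilon}|p_{n-1}|.
$$

Summing the second inequality yields

$$
(1-e^{-\varepsilon})\Sigma_n\le\Sigma_{n_0}+\sum_{n_0<m\le n}|d_m|.
$$

If $|d_m|$ has grown by a factor at least $e^{\varepsilon/2}$ at each step up to $n$, it follows that $\Sigma_n\le c_\varepsilon|d_n|$. Then $|d_{n+1}|\ge(|\rho_n|-o(1))|d_n|$, which continues the induction. Since $\Sigma_{n_*+1}\ge|d_n|$, we obtain

$$
|P_0(z)u|\ge|u|\exp\Big(L\Big[\int_\varepsilon^1g(\zeta/\sqrt s)\,ds-\varepsilon-o(1)\Big]\Big).
$$

For $|\zeta|<8\sqrt\varepsilon$, the integral (A.5) tends to zero with $\varepsilon$, and the trivial bound $|P_0u|\gtrsim|u|$ suffices. Letting $\varepsilon\to0$ proves Proposition 3(c), with $P=e^{-L/2}P_0$.

### A.4. Right inverse and determinant

For part (a), we solve (A.4) with an arbitrary right side. Let $m$ be the first index with $\operatorname{dist}(\zeta,\sqrt{s_m}E)<\varepsilon$, or $m=n_*+1$ if there is none.

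If $m\ge1$, consider the corner of $H$ formed by blocks $0,\dots,m-1$. Conjugate it so that block $(n,n')$ is multiplied by $e^{-\sqrt\delta(n-n')}$. Summing over the block diagonals of $Z$ shows that the result is $B+\eta B^T+O(\sqrt\delta)$ in norm. On this corner, the numerical range of $B+\eta B^T$ lies in $\|B\|E\subset(\sqrt{s_{m-1}}+\delta)E$. Undoing the conjugation, the resolvent of the corner at $\zeta$ has norm at most $(2/\varepsilon)e^{\sqrt\delta L}=e^{o(L)}$.

Use this resolvent to solve the first $m$ rows, with all later $p_n$ equal to zero. Each remaining row $n\ge m$ is left with a residual of size at most $e^{o(L)}|v|$. Remove it by adding a sequence that vanishes up to index $n$, has $p_{n+1}$ equal to $-B_n^+$ times the residual, and then follows the homogeneous recursion.

By (A.3) and (A.6), the resulting solution has norm at most

$$
|v|\exp\Big(L\int_{\min(s_m,1)}^1g(\zeta/\sqrt s)\,ds+o(L)\Big).
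$$

The integral is jointly continuous in $\zeta$ and $s_m$, and it vanishes when $\zeta\in\sqrt{s_m}E$. It therefore tends to zero uniformly with $\varepsilon$. Since $G^+v$ is the solution of least norm, this proves (a).

For part (b), let $\Omega$ be the constant matrix that extracts $u$ from $F$. The square polynomial matrix $(G;\Omega)$ is invertible for every $z$, so its determinant is constant. Its inverse has the form $(F,P_0)$ with $GF=I$. By (3.2), $\det GG^*$ is a constant multiple of $\det P^*P$. Part (c) then gives

$$
(2N)^{-1}\log\det GG^*=V+c_N+o(1)
$$

for some constants $c_N$. For large $|z|$, both $V$ and the left side equal $\log|z|+O(1/|z|)$, uniformly in $N$. Hence $c_N\to0$. ∎
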